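# How Fast Can the Error Envelope Shrink? A Sharp Small-Slack Law for Constrained MRAC of Underactuated Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a Euclidean bound on the tracking error can shrink in model reference adaptive control (MRAC) when nearly all initial errors inside the bound must be served. We treat controllable linear plants with fewer inputs than states, matched uncertainty, and no noise or disturbance. A recent feasibility condition suggests that any shrinkage can be paid for with input. However, beyond a critical rate $\rho_0$, the initial ball must be reduced by a factor $\exp(-\epsilon)$, whatever the input. For performance functions that start as $\exp(-\rho_0t-\kappa t^\nu)$ with $0<\nu<q$, we prove that the least slack satisfies
$$\epsilon\sim E_{q,\nu}\,(\kappa^q\gamma^{-2\nu})^{1/(q-\nu)}\qquad(\kappa\to0).$$
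The integer $q\ge2$ and the number $\gamma>0$ are computed offline by linear algebra, and $E_{q,\nu}$ depends only on $q$ and $\nu$. An adaptive controller attains this order with any input budget above an explicit threshold. If $q\ge3$, it also attains the constant, so unlimited input gains nothing to leading order. For exponential envelopes, a quadratic barrier on the tracking error needs slack at least of order $\kappa$, against the optimal $\kappa^{q/(q-1)}$.

## I. Introduction

Time-varying error bounds are a standard way to specify transients. They underlie time-varying barrier Lyapunov functions (TVBLFs) [2], prescribed performance control [3] and funnel control [4]. Ghosh and Bhasin [1] combine a TVBLF with a time-varying saturation in MRAC. They propose to certify an error envelope $\phi_e$, a state envelope $\phi_x=\phi_e+\mathcal X_r$ and an input envelope $\phi_u$ by the offline condition
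$$\phi_u>\bar K_x\phi_x+\bar K_r\bar r-\eta\phi_e+\|B^\dagger\|\,|\dot\phi_e|,\tag{C1}$$
where $\eta>0$ is a known constant. The last term prices the speed of the envelope in units of input. We show that this exchange is unavailable when the plant has fewer inputs than states. This leads to the question: *how fast can the envelope shrink, and what has to be given up to make it shrink faster?*

Recent feasibility results do not answer it. The shrinking tubes of [5] are certified pointwise, assuming that the input acts on the barrier at every boundary point. A ball in an underactuated plant never has this property. The exact input threshold in [6] concerns a scalar braking problem.

The closest work is on transient bounds for known systems. Hinrichsen, Plischke and Wirth [7] characterize when feedback can produce a strict contraction, which identifies the rate $\rho_0$. They also characterize the overshoots and rates that have a quadratic certificate, and leave the general case open. Quan and Wang [8] study the least overshoot at the upper end of the achievable rates. We study the other end, where overshoot first becomes necessary.

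Without control, the trade-off between rate and overshoot is treated in dimension two in [9]. Achleitner, Arnold and Carlen [10] show that a stable contraction semigroup has norm $1-ct^{2h+1}+\cdots$, where $h$ is its hypocoercivity index, and they compute $c$. A shifted index appears in [11]. Our index is modeled on theirs. Control adds a second mechanism, in which slack already gained is spent on steering, and this produces even exponents as well.

### A. Contributions

For the plants of Section II, we prove the following.

1. We give a necessary and a sufficient offline condition for shrinking beyond the rate $\rho_0$, both governed by one index $q$ (Theorem 1). The input threshold in the sufficient condition is exact for regulation (Proposition 1).
2. We show that a quadratic TVBLF on the tracking error cannot reach the optimal order for exponential envelopes (Theorem 2).
3. We find the least slack, including its leading constant, as $\kappa\to0$ (Theorem 3). This also gives the exact order of the least overshoot under static feedback just above $\rho_0$ (Corollary 1).

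### B. Notations

The Euclidean norm and its induced norm are $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. Positive constants $c,C$ may change between lines. We write $a\asymp b$ if $cb\le a\le Cb$. Inputs are locally integrable, and bounds on them hold almost everywhere.

## II. Problem Formulation and Preliminaries

### A. Problem Statement

The plant and the reference model are
$$\dot x=Ax+Bu,\qquad \dot x_r=A_rx_r+B_rr,$$
with $x\in\mathbb R^n$ measured exactly and $u\in\mathbb R^m$. Only $A$ is unknown.

**Assumption 1.** We have $A+BK_x=A_r$ and $BK_r=B_r$, with known bounds $\|K_x\|<\bar K_x$, $\|K_r\|\le\bar K_r$, $\|r(t)\|\le\bar r$ and $\|x_r(t)\|\le\mathcal X_r(t)$.

**Assumption 2.** The matrix $B$ has rank $m<n$, and $(A_r,B)$ is controllable.

Both assumptions hold throughout. The error $e=x-x_r$ obeys
$$\dot e=A_re+B(u-K_xx-K_rr).\tag{1}$$
Given a continuous $\phi_e>0$ and $\phi_x=\phi_e+\mathcal X_r$, we require for all $t\ge0$ that
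$$\|e\|<\phi_e,\qquad \|u\|\le\phi_u:=\bar K_x\phi_x+\bar K_r\bar r+U\phi_e.\tag{2}$$
The number $U$ sets the input budget, and $U=\infty$ removes the input constraint.

The **least slack** $\epsilon_U$ is the infimum of all $\epsilon\ge0$ for which one causal controller enforces (2) for every admissible $K_x$ and every
$$\|e(0)\|<\exp(-\epsilon)\,\phi_e(0).$$
Clearly $\epsilon_\infty\le\epsilon_U$. Our lower bounds on $\epsilon_\infty$ remain valid when $K_x$ is known.

### B. Plant Invariants

Let the columns of $N$ and $M$ be orthonormal bases of $\ker B^\top$ and of the range of $B$. Put
$$F=N^\top A_rN,\qquad G=N^\top A_rM,\qquad \rho_0=-\lambda_{\max}\{(F+F^\top)/2\}.$$
Write $F+\rho_0I=J-R$, where $J$ is skew-symmetric and $R=R^\top\succeq0$ is singular. For $j\ge0$ and $k\ge1$, define
$$L_{2j+1}=R^{1/2}J^j,\qquad L_{2j+2}=G^\top J^j,\qquad S_k=\bigcap_{i\le k}\ker L_i,$$
and set
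$$q=\min\{k:S_k=\{0\}\},\qquad \gamma=\min_{\xi\in S_{q-1},\,\|\xi\|=1}\|L_q\xi\|.\tag{3}$$
Since $R$ is singular, $q\ge2$. By Cayley–Hamilton, $S_{2(n-m)}$ is $J$-invariant, so $NS_{2(n-m)}$ is an $A_r^\top$-invariant subspace of $\ker B^\top$. Controllability therefore gives $q\le2(n-m)$. Write $q=2h+\iota$ with $\iota\in\{1,2\}$.

With $\bar A=A_r+\rho_0I$, the input threshold is
$$U_0=\sup_{\|z\|=1,\;B^\top z\ne0}\frac{z^\top\bar Az}{\|B^\top z\|}.\tag{4}$$
It is finite because $z^\top\bar Az\le0$ on $\ker B^\top$. To see that $U_0\ge0$, take unit vectors $\xi\in\ker R$ and $\pm a\in\mathbb R^m$, and let $\theta\downarrow0$ in
$$z_\theta=\sqrt{1-\theta^2}\,N\xi+\theta Ma.\tag{5}$$

We describe an envelope by its excess shrinkage $g$:
$$\phi_e(t)=\phi_e(0)\exp(-\rho_0t-g(t)).\tag{6}$$

**Remark 1 (C1 is not sufficient when $m<n$).** Since $N^\top\dot x=N^\top A_rx$, every trajectory with $\|x\|<\phi_x$ satisfies
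$$\|N^\top x(0)\|\le\phi_x(t)+\|A_r\|\int_0^t\phi_x .$$
Take $r=0$, $x_r=0$, a constant $\mathcal X_r$, and the performance function of [1],
$$\phi_e(t)=\frac{\phi^0-\phi^\infty}{1+\kappa_et^\nu}+\phi^\infty,\tag{7}$$
with $\nu=1$. For each $\kappa_e$, a large constant $\phi_u$ satisfies (C1). But at $t=\kappa_e^{-1/2}$, the bound above tends to $\phi^\infty+\mathcal X_r$ as $\kappa_e\to\infty$, and this limit can be chosen arbitrarily small. So any $x(0)$ with $N^\top x(0)\ne0$ is infeasible for some certified pair of envelopes, and Theorem 1 of [1] fails as stated. Its proof replaces $BB^\dagger$ by $I_n$ in the error dynamics.

### C. Plans and Rescaling

A **plan** is a solution $(z,w)$ of the known system $\dot z=\bar Az+Bw$. For $U>0$, its size is
$$\sigma(t)=\max\{\|z(t)\|,\ \|w(t)\|/U\}.$$
Plans can be scaled, concatenated and averaged, and $\sigma(t)$ is convex in the plan. By (1), $\exp(\rho_0t)e(t)$ is the state of a plan for every input $u$.

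The coordinates $y=N^\top z$ and $v=M^\top z$ satisfy
$$\dot y=(J-R)y+Gv,\qquad \dot v=M^\top\bar Az+M^\top Bw.\tag{8}$$
Since $M^\top B$ is invertible, a plan may be specified through $v$. For $0<\tau\le1$, set
$$Y_k(s)=\tau^{(k-q)/2}L_ky(\tau s)\quad(1\le k\le q),\qquad V(s)=\tau^{-q/2}v(\tau s).$$
Because $S_q=\{0\}$, we have $\|y\|\le C\|Y\|$. Using $L_kJ=L_{k+2}$,
$$Y_k'=\tau^{(k+2-q)/2}L_{k+2}y-\tau^{(k+1)/2}L_kR^{1/2}Y_1+\tau^{k/2+1}L_kGV.$$
With the convention $Y_{q+1}=Y_{q+2}=0$, it follows that
$$\|Y_k'-Y_{k+2}\|\le C\sqrt\tau\,(\|Y\|+\|V\|).\tag{9}$$
If $\|z(0)\|=1$, then (8) also gives the exact energy balance
$$D(s):=\frac{1-\|z(\tau s)\|^2}{2\tau^q}=\frac{\|V(0)\|^2-\|V(s)\|^2}{2}+\int_0^s\big(\|Y_1\|^2-Y_2^\top V\big).\tag{10}$$
For a unit vector $z_0$ with coordinates $(y_0,v_0)$, put
$$H_\tau(z_0)=\|v_0\|^2+\sum_{k=1}^q\tau^k\|L_ky_0\|^2=\tau^q\|(Y(0),V(0))\|^2\ \ge\ c\tau^q.$$

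## III. Constrained MRAC Design

As in tube-based control [13], we first choose a plan from $e(0)$ and then keep the true error close to it. Fix a finite $U_1>U_0$, and let $\omega(t)=\min\{t^q,t\}$.

### A. Plans with Bounded Input

**Lemma 1.** There are $\tau_0,c_0,c_1,c_*>0$, depending only on $(A_r,B,U_1)$, such that for $U\in[U_1,\infty]$ every unit vector $z_0$ starts:

(a) a plan with $\|z\|\le1$ and $\|w\|\le U_0$ on $[0,\infty)$;

(b) for each $\tau\le\tau_0$, a plan with $\sigma\le1$ on $[0,\tau]$ and
$$\|z(\tau)\|\le1-c_0\min\{H_\tau(z_0),U^2\tau^2\}\le1-c_1\tau^q;$$

(c) a plan with $\sigma(t)\le\exp(-c_*\omega(t))$ on $[0,\infty)$.

*Proof.* (a) We use the viability theorem [12]. If an upper semicontinuous map with nonempty compact convex values meets the tangent cone of a compact set at every point, then every point of the set starts a solution of the inclusion that stays in it. By (4), $z^\top\bar Az-U_0\|B^\top z\|\le0$ on the unit sphere. So the theorem applies to the unit ball and the map $z\mapsto\{\bar Az+Bw:\|w\|\le U_0\}$.

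(b) First apply the linear feedback that makes
$$\dot v=-G^\top y-v/\tau.\tag{11}$$
Then $V'=-Y_2-V$, and (10) gives $D'=\|Y_1\|^2+\|V\|^2\ge0$.

The limit system $Y_k'=Y_{k+2}$, $V'=-Y_2-V$ is observable from $(Y_1,V)$. Indeed, $V\equiv0$ forces $Y_2\equiv0$, and every $Y_k$ is a derivative of $Y_1$ or $Y_2$. By (9) and Gronwall's inequality, the true and limit solutions differ on $[0,1]$ by at most $C\sqrt\tau\|(Y(0),V(0))\|$. The observability Gramian is positive definite, so for small $\tau$
$$1-\|z(\tau)\|\ge\tau^qD(1)\ge cH_\tau(z_0).\tag{12}$$

Along this plan $\|v\|\le\|v_0\|+\tau\|G\|$, and hence $\|w\|\le C(1+\|v_0\|/\tau)$. Average it with the plan in (a), giving it the weight
$$\lambda=c'\min\{1,U\tau/\|v_0\|\},\qquad c'\le1.$$
The average has $\|z\|\le1$ and $\|w\|\le U_0+c'C(1+U)$. If $c'$ is small, the latter is at most $U$ for all $U\ge U_1$. By (12), the average has $1-\|z(\tau)\|\ge c\lambda H_\tau$. If $\|v_0\|\le U\tau$, then $\lambda H_\tau=c'H_\tau$. Otherwise $\lambda H_\tau\ge c'U\tau\|v_0\|\ge c'U^2\tau^2$.

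(c) It suffices to take $U=U_1$. Let $t_j=2^j\tau_0$ for $j\le0$ and $t_j=(j+1)\tau_0$ for $j\ge0$. For an integer $l\ge1$, use (a) until $t_{-l}$. On each later interval use (b), scaled by the current norm. For $t\in[t_j,t_{j+1}]$ with $j>-l$,
$$\sigma(t)\le\|z(t_j)\|\le\exp\Big(-c_1\sum_{i=-l}^{j-1}(t_{i+1}-t_i)^q\Big).$$
The sum is at least $(t/4)^q$ if $j\le0$, and at least $\tau_0^{q-1}t/3$ if $j\ge1$. Let $l\to\infty$ and take a weak-$*$ limit of the inputs. The states converge pointwise, and the bounds persist. ∎

### B. TVBLF-Based Adaptive Law

**Lemma 2.** Let $U\in(0,\infty]$ and $\sup_t g(t)/(1+t)<\infty$. If every unit vector starts a plan with $\sigma(t)\le\exp(\epsilon-g(t))$ for all $t$, then $\epsilon_U\le\epsilon$.

*Proof.* Suppose $\vartheta:=\exp(\epsilon)\|e(0)\|/\phi_e(0)<1$. Take the plan from $e(0)/\|e(0)\|$, or any plan if $e(0)=0$, and put
$$(e_p,u_p)=\|e(0)\|\exp(-\rho_0t)\,(z,w).$$
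Then $\dot e_p=A_re_p+Bu_p$, $\|e_p\|\le\vartheta\phi_e$ and $\|u_p\|/U\le\vartheta\phi_e$. The deviation $\tilde e=e-e_p$ starts at zero.

Choose $\beta>0$ with $\inf_t\exp(\beta t)\phi_e(t)>0$. By controllability, choose $K_0$ and $P_0\succeq I$ such that $A_0=A_r+BK_0+\beta I$ satisfies $A_0^\top P_0+P_0A_0\preceq0$. Let $b(t)=b_0\exp(-\beta t)$, with $b_0>0$ so small that
$$\max\{1,\|K_0\|/U\}\,b\le(1-\vartheta)\phi_e.$$
Let $\Pi$ be the nearest-point map, in the Frobenius norm, onto the convex set $\{K:\|K\|\le\bar K_x\}$. Apply
$$u=\Pi(\Theta)x+K_rr+u_p+K_0\tilde e,\qquad \dot\Theta=-\frac{B^\top P_0\tilde e\,x^\top}{b^2-\tilde e^\top P_0\tilde e},\qquad\Theta(0)=0.\tag{13}$$
This is the barrier update of [1], applied to $\tilde e$ and projected as in dual averaging [14]. The closed loop is locally Lipschitz in its state. With $\tilde K_x=\Pi(\Theta)-K_x$,
$$\dot{\tilde e}=(A_r+BK_0)\tilde e+B\tilde K_xx.$$
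Consider
$$W=\log\frac{b^2}{b^2-\tilde e^\top P_0\tilde e}+\Big(\|\Theta-K_x\|_F^2-\|\Theta-\Pi(\Theta)\|_F^2\Big).$$
The term in parentheses is nonnegative and has gradient $2\tilde K_x$. Hence
$$\dot W=\frac{\tilde e^\top(A_0^\top P_0+P_0A_0)\tilde e}{b^2-\tilde e^\top P_0\tilde e}\le0.$$
So $\tilde e^\top P_0\tilde e/b^2$ stays below a constant less than one. Then $\dot\Theta$ is bounded on bounded intervals, and the solution is global. Finally $\|\tilde e\|<b$, which gives both inequalities in (2). ∎

### C. Feasibility Analysis

Let $\mathcal P$ be the set of real polynomials with $p^{(h)}\equiv1$, and let $\xi$ attain the minimum in (3). For $p\in\mathcal P$ and small $\tau$, define
$$\hat y_\tau=\sum_{i=0}^hp^{(h-i)}(0)\,\tau^iJ^i\xi,\qquad z_\tau=N\hat y_\tau/\|\hat y_\tau\|.\tag{14}$$
These will be the worst initial directions. Horizon-dependent initial states play the same role in [10].

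**Lemma 3.** Fix $p\in\mathcal P$ and $T>0$. There are $C,\tau_1>0$ such that, for $\tau\le\tau_1$ and $\Lambda\ge0$, every plan from $z_\tau$ with $D\ge-\Lambda$ on $[0,T]$ satisfies
$$\|V\|^2\le C(1+\Lambda),\qquad D\le C(1+\Lambda)\qquad\text{on }[0,T].$$
If $\Lambda$ stays bounded as $\tau\to0$, then $Y_\iota\to pL_q\xi$ and $Y_{3-\iota}\to0$ uniformly on $[0,T]$.

*Proof.* We have $V(0)=0$, $\|\hat y_\tau\|\to1$ and
$$\|\hat y_\tau\|\,Y_k(0)=\sum_{i=0}^hp^{(h-i)}(0)\,\tau^{(k+2i-q)/2}L_{k+2i}\xi.$$
Terms with $k+2i<q$ vanish, and terms with $k+2i>q$ are $O(\sqrt\tau)$. Thus $Y_{\iota+2j}(0)\to p^{(j)}(0)L_q\xi$ for $0\le j\le h$, and the other components tend to zero.

Let $\bar V=\max_{[0,T]}\|V\|$. By (9) and Gronwall's inequality, $\|Y\|\le C(1+\sqrt\tau\,\bar V)$. Then (10) gives
$$D(s)+\tfrac12\|V(s)\|^2\le C(1+\bar V+\sqrt\tau\,\bar V^2).$$
Take $\tau_1$ with $C\sqrt{\tau_1}\le1/4$. Using $D\ge-\Lambda$ at the point where $\|V\|=\bar V$ gives the bound on $V$, and the bound on $D$ follows. For bounded $\Lambda$, the right side of (9) is $O(\sqrt\tau)$, which gives the limits. ∎

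**Theorem 1.** Let $\phi_e$ be given by (6).

(a) There is $C$, depending only on $(A_r,B)$, such that whenever $g\ge0$ on $[0,t]$,
$$\min\{g(t),1\}\le C\,(\epsilon_\infty+t^q).$$

(b) For every $U\in[U_1,\infty]$,
$$\epsilon_U\le\sup_{t\ge0}\big[g(t)-c_*\min\{t^q,t\}\big].$$

*Proof.* Part (b) follows from Lemmas 1(c) and 2.

For (a), fix any $p\in\mathcal P$, and let $T=1$, $\tau=t$ and $\epsilon>\epsilon_\infty$. By enlarging $C$, we may assume $\epsilon\le1$ and $0<\tau\le\tau_1$. The initial error $\exp(-\epsilon)\phi_e(0)z_\tau$ can be kept in the envelope. So $z_\tau$ starts a plan with $\|z\|\le\exp(\epsilon-g)$, that is,
$$2\tau^qD(s)\ge1-\exp\big(2\epsilon-2g(\tau s)\big).\tag{15}$$
Lemma 3 applies with $\Lambda=4\epsilon\tau^{-q}$ and gives $2\tau^qD(1)\le C(\tau^q+\epsilon)$. At $s=1$, the right side of (15) is at least $\frac12\min\{g(\tau),1\}-7\epsilon$. Let $\epsilon\downarrow\epsilon_\infty$. ∎

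## IV. Discussion on the Feasibility Condition

Theorem 1(b) is an offline certificate that involves no derivative of $\phi_e$. We now show that its input threshold cannot be lowered, and that a quadratic barrier on $e$ itself cannot match it.

### A. The Input Threshold

**Proposition 1.** Consider regulation, with $\bar r=0$ and $\mathcal X_r=0$. If $-\bar K_x<U<U_0$, there is $c>0$ such that $\epsilon_U\ge c$ for every $g\ge0$, including $g\equiv0$.

*Proof.* By (4), choose a unit vector $z_0$ with $B^\top z_0\ne0$ and a number $k\in(0,\bar K_x)$ such that
$$z_0^\top\bar Az_0>(U+\bar K_x-k)\|B^\top z_0\|.$$
Take $K_x=-kB^\top z_0z_0^\top/\|B^\top z_0\|$ and $z=\exp(\rho_0t)e/\phi_e(0)$. For every admissible input,
$$z^\top\dot z\ge z^\top(\bar A-BK_x)z-(\bar K_x+U)\|B^\top z\|.$$
On a ball around $z_0$, the right side exceeds some $a>0$ and $\dot z$ is bounded. For small $\epsilon$, a trajectory from $\exp(-\epsilon)z_0$ stays in this ball for a fixed time $t_1$. Then $\|z(t_1)\|^2\ge\exp(-2\epsilon)+2at_1>1$, which violates (2). ∎

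### B. Conservatism of Quadratic TVBLFs

The barrier in [1] is designed to keep $e(t)$ in
$$\Omega(t)=\{e:e^\top Pe<\lambda_{\min}\{P\}\phi_e(t)^2\}.$$
The largest ball in $\Omega(0)$ has slack $\epsilon_P=\frac12\log(\lambda_{\max}\{P\}/\lambda_{\min}\{P\})$.

**Theorem 2.** Let $P\succ0$ and $-\dot\phi_e(0)/\phi_e(0)=\rho_0+\kappa$. If every $e(0)\in\Omega(0)$ can be kept in $\Omega(t)$ by some input, then
$$\kappa\le\|A_r\|\sinh\epsilon_P.$$

*Proof.* Take a unit vector $\zeta\in\ker B^\top$ with $\zeta^\top A_r\zeta=-\rho_0$. The function $\zeta^\top e$ has a unique maximizer $e^*$ on the closure of $\Omega(0)$, and $e^*$ is a positive multiple of $P^{-1}\zeta$.

Start from $(1-t_1^2)e^*$. The derivative of $\zeta^\top e$ is $\zeta^\top A_re$, which is bounded whatever the input. On $[0,t_1]$, the point $e(t)\phi_e(0)/\phi_e(t)\in\Omega(0)$ therefore maximizes $\zeta^\top e$ up to $O(t_1)$. By uniqueness and compactness, $e(t)\to e^*$ uniformly as $t_1\to0$. Hence
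$$\zeta^\top e^*+t_1\zeta^\top A_re^*+o(t_1)=\zeta^\top e(t_1)\le\frac{\phi_e(t_1)}{\phi_e(0)}\,\zeta^\top e^*,$$
so $\zeta^\top A_re^*\le-(\rho_0+\kappa)\zeta^\top e^*$.

Write $e^*/(\zeta^\top e^*)=\zeta+\zeta_\perp$ with $\zeta_\perp\perp\zeta$. Then $\kappa\le\|A_r\|\|\zeta_\perp\|$. The Kantorovich inequality $\|P^{-1}\zeta\|\le(\zeta^\top P^{-1}\zeta)\cosh\epsilon_P$ gives $\|\zeta_\perp\|\le\sinh\epsilon_P$. ∎

For $g=\kappa t$, such a barrier needs slack at least $c\kappa$ as $\kappa\to0$, whereas Theorem 1(b) needs only $C\kappa^{q/(q-1)}$. No choice of $P$ or of the adaptive law closes this gap.

## V. Sharp Limits for Performance Functions

Fix $\nu>0$ and consider
$$g(t)=\Psi(\kappa t^\nu).\tag{16}$$
Here $\Psi$ is a fixed continuous function with $0\le\Psi(s)\le s$, with $\Psi(s)/s\to1$ as $s\to0$, and with $\Psi(s)=O(s^{1/\nu})$ as $s\to\infty$. These conditions give $\sup_{t\ge1}g(t)/t\to0$ as $\kappa\to0$.

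Exponential envelopes correspond to $\nu=1$ and $\Psi(s)=s$. The function (7), multiplied by $\exp(-\rho_0t)$, is also of this form, with $\kappa=(1-\phi^\infty/\phi^0)\kappa_e$.

For $\nu<q$, define $E_{q,\nu}=\sup_{p\in\mathcal P,\,T>0}E(p,T)$, where
$$E(p,T)=\begin{cases}\displaystyle\max_{0\le s\le T}\Big[s^\nu-\int_0^sp^2\Big],&q\text{ odd},\\[3mm] \displaystyle\inf_{f\in C[0,T]}\ \max_{0\le s\le T}\Big[s^\nu+\tfrac12f(s)^2-\int_0^spf\Big],&q\text{ even}.\end{cases}\tag{17}$$
In the odd case, natural damping removes the error. In the even case, the actuated coordinate $f$ removes it, while itself taking up room $f^2/2$ inside the envelope.

**Theorem 3.** Let $g$ be given by (16), and let $U=U(\kappa)\in[U_1,\infty]$.

(a) If $\nu\ge q$, then $\epsilon_U=0$ for all small $\kappa$.

(b) If $\nu<q$, then $\epsilon_\infty>0$ for every $\kappa>0$, and $\epsilon_U\asymp\kappa^{q/(q-\nu)}$ as $\kappa\to0$.

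(c) Let $\nu<q$. If $q=2$, assume also that $U(\kappa)\to\infty$, however slowly. Then $0<E_{q,\nu}<\infty$ and
$$\epsilon_U=\big(E_{q,\nu}+o(1)\big)\Big(\frac{\kappa^q}{\gamma^{2\nu}}\Big)^{1/(q-\nu)}\qquad(\kappa\to0).\tag{18}$$
Moreover $E_{2,1}=\frac12$, and for odd $q=2h+1$,
$$E_{q,\nu}=\Big(1-\frac\nu q\Big)\Big[\nu\,(2h)!\binom{2h}{h}\Big]^{\nu/(q-\nu)}.\tag{19}$$

*Proof.* If $\nu\ge q$, then $g\le c_*\omega$ for small $\kappa$, and (a) follows from Theorem 1(b).

Let $\nu<q$ and $\tau=(\kappa/\gamma^2)^{1/(q-\nu)}$. Then $\tau^{-q}g(\tau s)$ is at most $\gamma^2s^\nu$ and tends to it locally uniformly. For small $\kappa$, Theorem 1(b) gives
$$\epsilon_U\le\Lambda_*\tau^q,\qquad\Lambda_*=\sup_{s\ge0}(\gamma^2s^\nu-c_*s^q)<\infty.$$
Theorem 1(a) at $t=s\tau$, with $s$ small and fixed, gives $\epsilon_\infty\ge c\tau^q$. For any fixed $\kappa$, letting $t\to0$ in Theorem 1(a) rules out $\epsilon_\infty=0$. This proves (b).

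Write $E=E_{q,\nu}\ge0$. Equation (18) says that $\tau^{-q}\epsilon_U\to\gamma^2E$.

*Step 1: lower bound.* Fix $p$ and $T$. Take a sequence $\kappa\to0$ along which $\tau^{-q}\epsilon_\infty$ tends to its lower limit $\ell\le\Lambda_*$. With $\epsilon=\epsilon_\infty+\tau^{q+1}$, each $z_\tau$ in (14) starts a plan satisfying (15). Hence
$$D(s)\ge\gamma^2s^\nu-\ell-o(1)\quad\text{uniformly on }[0,T].$$
By Lemma 3, $V$ is bounded, $Y_\iota\to pL_q\xi$ and $Y_{3-\iota}\to0$.

If $q$ is odd, (10) gives $D(s)\le\gamma^2\int_0^sp^2+o(1)$. If $q$ is even, put $f=-(L_q\xi)^\top V/\gamma^2$. Then $\|V\|^2\ge\gamma^2f^2$, and (10) gives
$$D(s)\le\gamma^2\Big(\int_0^spf-\tfrac12f(s)^2\Big)+o(1).$$
In both cases $\ell\ge\gamma^2E(p,T)$. So $\ell\ge\gamma^2E$, and $E$ is finite.

*Step 2: upper bound on a finite horizon.* Fix $T,\delta>0$. We claim that, for small $\kappa$, every unit vector $z_0$ starts a plan with
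$$\log\sigma(\tau s)\le\gamma^2\tau^q(E+\delta-s^\nu),\qquad0\le s\le T.\tag{20}$$
Otherwise (20) is unattainable along a sequence of pairs $(\kappa,z_0)$ with $\kappa\to0$. After passing to a subsequence, one of two cases occurs.

*Case 1: $\tau^{-q}H_\tau(z_0)\to\infty$.* Choose $s_0\in(0,1]$ with $s_0^\nu\le\delta$. Use Lemma 1(b) on $[0,s_0\tau]$, and then the scaled plan of Lemma 1(a). For $s\le s_0$, (20) holds because $\sigma\le1$. Afterwards,
$$1-\sigma\ge c_0\min\{s_0^qH_\tau(z_0),\,U^2s_0^2\tau^2\}.$$
The right side divided by $\tau^q$ tends to infinity, since $q\ge3$ or $U\to\infty$. So (20) eventually holds, a contradiction.

*Case 2: $(Y(0),V(0))$ and $z_0$ converge.* Then $v_0\to0$, and $L_ky_0\to0$ for $k<q$. Thus $z_0\to N\xi'$ for a unit vector $\xi'\in S_{q-1}$, and $\gamma':=\|L_q\xi'\|\ge\gamma$.

Let $\bar Y$ solve $\bar Y_k'=\bar Y_{k+2}$ from the limit of $Y(0)$, so that $\bar Y_\iota^{(h)}\equiv L_q\xi'$. With $d=L_q\xi'/\gamma'$, the polynomial $p=d^\top\bar Y_\iota/\gamma'$ belongs to $\mathcal P$.

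If $q$ is odd, set $V^*=0$ and note that $\|\bar Y_1\|\ge\gamma|p|$. If $q$ is even, choose a $C^1$ function $f$ for which the maximum in (17) is at most $E+\delta/4$, and set $V^*=-(\gamma^2/\gamma')fd$. Then $-\bar Y_2^\top V^*=\gamma^2pf$ and $\|V^*\|\le\gamma|f|$. In both cases, on $[0,T]$,
$$\int_0^s\big(\|\bar Y_1\|^2-\bar Y_2^\top V^*\big)-\tfrac12\|V^*(s)\|^2\ge\gamma^2(s^\nu-E-\delta/4).$$
Define the plan by
$$V=\chi V(0)+(1-\chi)V^*,\qquad\chi(s)=\max\{0,1-s/s_1\}.$$
Since $V$ is bounded, (9) gives $Y\to\bar Y$ uniformly. By convexity, $\|V\|^2\le\|V(0)\|^2+\|V^*\|^2$. Replacing $V^*$ by $V$ changes the integral by $O(s_1)$. So, for a small fixed $s_1>0$, (10) eventually gives $D(s)\ge\gamma^2(s^\nu-E-\delta)$. Since $\log\|z\|\le-\tau^qD$, this is (20) with $\|z\|$ in place of $\sigma$.

It remains to show that $\|w\|/U\le\|z\|$. We have $z\to N\xi'$ uniformly, and $\dot v=\tau^{q/2-1}V'$ with $V'$ bounded. If $q=2$, then $w$ is bounded and $U\to\infty$, which suffices.

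If $q\ge3$, then $\dot v\to0$, so
$$w\to w^*=-(M^\top B)^{-1}M^\top\bar AN\xi'.$$
In this case $\xi'\in S_2$, so $R\xi'=0$ and $G^\top\xi'=0$. The vector (5), formed with $\xi'$, therefore satisfies
$$z_\theta^\top\bar Az_\theta=-\theta(B^\top Ma)^\top w^*+O(\theta^2),\qquad\|B^\top z_\theta\|=\theta\|B^\top Ma\|.$$
As $a$ varies, $B^\top Ma$ takes every direction. Hence (4) gives $\|w^*\|\le U_0<U_1$. So $\sigma=\|z\|$ eventually, and (20) holds, again a contradiction.

*Step 3: extension to all times.* Choose $c_2>0$ with $1-\exp(-c_*\omega(t))\ge c_2t^q$ on $[0,2]$. Given $\delta\in(0,1)$, choose $T$ with $c_2\delta T^{q-\nu}=\gamma^2$. Put $\epsilon_1=\gamma^2\tau^q(E+\delta)$, and take $\kappa$ so small that $\tau T\le1$.

Let the first plan satisfy (20) and continue after $\tau T$ with the scaled plan of Lemma 1(c). Let the second be the plan of Lemma 1(c) from $z_0$. Average them with weights $1-\delta$ and $\delta$.

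- For $t\le\tau T$, we have $\sigma\exp(g)\le(1-\delta)\exp(\epsilon_1)+\delta\exp(\Lambda_*\tau^q)$.
- For $\tau T\le t\le2$, we have $\sigma\le\exp(\epsilon_1-c_2\delta t^q)$. The choice of $T$ gives $g\le\kappa t^\nu\le c_2\delta t^q$.
- For $t\ge2$, we have $\sigma\le\exp(\epsilon_1-c_*t/2)$, and $g\le c_*t/2$ for small $\kappa$.

Lemma 2 now gives $\epsilon_U\le\epsilon_1+\delta\Lambda_*\tau^q+O(\tau^{2q})$. Letting $\kappa\to0$ and then $\delta\to0$ proves (18). Part (b) shows that $E>0$.

*Step 4: the constants.* The minimum of $\int_0^sp^2$ over $\mathcal P$ is attained by a rescaled Legendre polynomial and equals
$$\frac{s^{2h+1}}{(2h+1)!\binom{2h}{h}}.$$
This is the coefficient found in [10]. Maximizing over $s$ in (17) gives (19).

For $q=2$ and $\nu=1$, we have $p\equiv1$, and $f\equiv1$ gives $E\le\frac12$. Conversely, average the bracket in (17) against the density $\exp(-s)$ on $[0,T]$ plus a mass $\exp(-T)$ at $T$. The average is at least
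$$\int_0^T\exp(-s)\big(1+\tfrac12f^2-f\big)\,ds\ge\tfrac12\big(1-\exp(-T)\big).$$
Letting $T\to\infty$ gives $E_{2,1}=\frac12$. ∎

**Remark 2.** The lower bounds use only times tending to zero. So Theorem 3 still holds if the envelope is enlarged after a fixed positive time, for example to give it a positive floor.

**Corollary 1.** Let $\mu(\kappa)$ be the infimum of all $\mu$ for which some constant gain $K$ gives
$$\|\exp((A_r+BK)t)\|\le\mu\exp(-(\rho_0+\kappa)t)\qquad\text{for all }t\ge0.$$
Then $\mu(\kappa)-1\asymp\kappa^{q/(q-1)}$ as $\kappa\downarrow0$.

*Proof.* Such a gain generates plans, so Lemma 2 gives $\log\mu\ge\epsilon_\infty$ for $g=\kappa t$. Theorem 3(b) gives the lower bound.

Under the static feedback (11), $\|z\|$ is nonincreasing. By (12), it is multiplied by at most $\exp(-c\tau^q)$ on each interval of length $\tau$. Hence $\|z(t)\|\le\exp(c\tau^q-c\tau^{q-1}t)\|z(0)\|$. Choose $\tau$ with $c\tau^{q-1}=\kappa$. ∎

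## VI. Examples

### A. Example 1

The first example of [1] has
$$A_r=\begin{bmatrix}0&1\\-1&-2\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.$$
Here $\rho_0=U_0=0$, $q=2$ and $\gamma=1$. Every function (7) with $\nu<2$ therefore loses some initial errors, even with unlimited input. For $\nu\ge2$ and any $U>0$, none are lost once $\kappa_e$ is small.

The envelope simulated in [1] is $\phi_e=0.75/(1+1.2t)+0.05$. Its rate $\rho=-\dot\phi_e/\phi_e$ is at least $0.8$ on $[0,0.3]$. Inside the envelope, $\alpha=e_1/\phi_e$ satisfies
$$\dot\alpha\ge\rho\alpha-\sqrt{1-\alpha^2}.\tag{21}$$
The right side exceeds $0.28$ for $\alpha\ge0.9$ and exceeds $0.44$ for $\alpha\ge0.95$. So every error with $e_1(0)\ge0.72$ reaches the boundary before $t=0.3$, under every input, although $\phi_e(0)=0.8$.

For $\phi_e=\exp(-\kappa t)$, the slack can be found exactly. By (21), every $\alpha(0)>(1+\kappa^2)^{-1/2}$ is lost. Conversely, a plan can move $z_2$ rapidly to $-\kappa z_1$ and keep it there. Thus $\epsilon_\infty=\frac12\log(1+\kappa^2)$, which agrees with the value $\kappa^2/2$ from (18).

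### B. Example 2

Every index $q\ge2$ occurs. Let $A_r$ be tridiagonal, with $1$ above the diagonal, $-1$ below it, and diagonal $(0,\dots,0,-a,-1)$. Let $B$ be the last coordinate vector. Direct evaluation of (3) gives $q=2n-2$ for $a=0$, and $q=2n-3$ for $a=1$ and $n\ge3$. In both cases $\rho_0=U_0=0$ and $\gamma=1$.

For $n=3$ and $a=1$, the envelope $\exp(-\kappa t)$ needs slack
$$\epsilon_U\sim\tfrac43\,\kappa^{3/2}\qquad(\kappa\to0)$$
for every fixed $U\in(0,\infty]$. Removing the damping of the middle state changes the order to $\kappa^{4/3}$.

## VII. Conclusion

In an underactuated plant, no input budget makes every shrinking error envelope feasible. Beyond the critical rate, speed is paid for with initial slack. We found the exponent of this price for small excess shrinkage, and its leading constant when $q\ge3$ or the budget tends to infinity. An adaptive controller attains both by placing its barrier around a trajectory planned once from the initial error.

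The optimal plan is shown to exist but is not given in closed form. The leading constant for $q=2$ at a fixed finite budget, and the effect of disturbances, are not determined here.
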